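# When is Schatten p-norm minimization convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask on which feasible sets the Schatten $p$-norm, $0<p<1$, and its smoothed version $\sum_i(\sigma_i+\varepsilon)^p$ give a convex problem. For real $m\times n$ matrices with $m\le n$, we prove that the largest subspace on which the Schatten $p$-norm is a norm has dimension exactly $n$. The same holds for the largest subspace on which the smoothed penalty, or the nuclear norm, is differentiable away from the origin. We then show that $\varepsilon$ can convexify the problem on much larger feasible sets, which never happens for vectors. Take Gaussian measurements with a $d$-dimensional null space, an aspect ratio $n/m$ bounded away from 1, and a target of rank at most a small multiple of $m$. With high probability, the feasible sublevel sets are convex up to a scale $\tau\ge\varepsilon$ when $d$ is below a constant multiple of $n+mn(\varepsilon/\tau)^{2-p}$, and this fails above another constant multiple.

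**Keywords:** Matrix rank minimization; Schatten $p$-norm; Hidden convexity; Spaces of matrices

## 1. Introduction

Low rank matrix recovery asks for an unknown matrix $X_0\in\mathbb R^{m\times n}$, $m\le n$, given $b=\mathcal A(X_0)$ for a known linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$. Its basic formulation is

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t. }\mathcal A(X)=b.$$

Replacing the rank by the nuclear norm $\|X\|_*$ gives a convex program [2]. A closer surrogate is the Schatten $p$-norm $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$ with $0<p<1$, which is usually minimized by reweighted algorithms [1,3,4]. Lin and Wei [1] work with the smoothed penalty $\sum_i(\sigma_i(X)+\varepsilon)^p$. After a constant is subtracted, the constrained form of their problem is

$$\min_X\ F_\varepsilon(X):=\sum_{i=1}^m f(\sigma_i(X))\quad\text{s.t. }\mathcal A(X)=b,\qquad f(\sigma):=(\sigma+\varepsilon)^p-\varepsilon^p. \tag{1}$$

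Two footnotes in [1] point out that the Schatten $p$-norm and its smoothed version are not norms, and the smoothed problem is described there as smooth and nonconvex. For (1), however, only the restriction of the penalty to the feasible set $X_0+\ker\mathcal A$ matters. We ask how large this set can be if the restriction is to be convex, or smooth, and how the answer depends on $\varepsilon$.

For vectors the convexity question is trivial. On any affine plane, $\sum_i(|x_i|+\varepsilon)^p$ is strictly concave on each of finitely many polyhedral cells, so it has nonconvex sublevel sets arbitrarily close to its minimum. For matrices, rotation of the singular vectors contributes positive curvature, and the answer changes.

Several lines of work are related. Convex–nonconvex regularization [5] obtains convexity from a quadratic data term, which is constant on the feasible set. Dvoretzky-type theorems for quasi-norms [6] give nearly Euclidean subspaces, but a nearly Euclidean ball need not be convex. Isometric embeddings between Schatten classes are studied in [7], and flat parts of the nuclear norm sphere in [8].

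The results closest to our first theorem concern spaces of matrices of constant rank. Over the reals they are studied with vector bundles [9]. Over sufficiently large finite fields, Gow [10] bounded their dimension by $n$ through double counting. The subspaces that arise here need not have constant rank. We count the same pairs as Gow, replace his divisibility argument by an inequality, and transfer the count to $\mathbb R$ using the virtual Poincaré polynomial of McCrory and Parusiński [11].

With $d=\dim\ker\mathcal A$, our results are the following.

- The largest subspace on which $\|\cdot\|_p$ is a norm, or on which $F_\varepsilon$ is differentiable away from 0, has dimension exactly $n$. Hence all sublevel sets of (1) can be convex only if $s\ge mn-n$.
- For Gaussian measurements with $n\ge\gamma m$, where $\gamma>1$ is fixed, and with $\operatorname{rank}X_0$ at most a small multiple of $m$, the threshold for convexity up to a scale $\tau\ge\varepsilon$ is $d\asymp n+mn(\varepsilon/\tau)^{2-p}$. Thus smoothing can give convexity on feasible sets of dimension proportional to $mn$.

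Section 2 collects the tools. Section 3 proves the exact bound, and Section 4 limits the effect of smoothing for arbitrary measurements. The Gaussian threshold is stated in Section 5 and proved in Sections 6 and 7. Section 8 concludes.

## 2. Preliminaries

Throughout, $0<p<1$, $m\le n$, $r=\operatorname{rank}X_0$ and $N=\ker\mathcal A$. The spectral norm and the Euclidean vector norm are both written $\|\cdot\|$. The function $f$ is concave and increasing, $f(0)=0$, and

$$|f(a)-f(a')|\le f(|a-a'|)\le |a-a'|^p.$$

Also $\sigma f'(\sigma)$ is increasing, and $F_\varepsilon(\rho X)=\rho^pF_{\varepsilon/\rho}(X)$ for $\rho>0$.

**Definition 1.** Problem (1) is *convex up to scale* $\tau>0$ if the set $\{X\in X_0+N:F_\varepsilon(X)\le\ell\}$ is convex for every $\ell\le F_\varepsilon(X_0)+m\tau^p$.

Write $\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Its eigenvalues are $\pm\sigma_i(X)$ and $n-m$ zeros. The next two lemmas are the standard perturbation formulas for symmetric matrices, applied to $\widehat X$; see [12, Ch. II] and [13, Ch. V].

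**Lemma 1.** *Let $X=\sum_{i\le k}\sigma_iu_iv_i^T$ be a reduced singular value decomposition, and let $P,Q$ be the orthogonal projections onto $\ker X^T$ and $\ker X$. For $\varepsilon>0$, as $t\to0$,*

$$F_\varepsilon(X+tH)=F_\varepsilon(X)+t\sum_{i\le k}f'(\sigma_i)u_i^THv_i+|t|f'(0)\|PHQ\|_*+o(t). \tag{2}$$

*The same formula with $f(\sigma)=\sigma$ holds for the nuclear norm. For $\varepsilon=0$,*

$$F_0(X+tH)=F_0(X)+|t|^p\|PHQ\|_p^p+o(|t|^p). \tag{3}$$

**Lemma 2.** *Let $g$ be smooth on $(0,\infty)$ and let $\Psi(X)=\sum_i g(\sigma_i(X))$. Then $\Psi$ is smooth at every $X$ of rank $m$. Write $H$ in singular bases of $X$, and let $S,K$ be the symmetric and skew parts of its left $m\times m$ block. Then $\Psi'(X)[H]=\sum_i g'(\sigma_i)H_{ii}$ and*

$$\Psi''(X)[H,H]=\sum_{i,j\le m}\frac{g'(\sigma_i)-g'(\sigma_j)}{\sigma_i-\sigma_j}S_{ij}^2+\sum_{i,j\le m}\frac{g'(\sigma_i)+g'(\sigma_j)}{\sigma_i+\sigma_j}K_{ij}^2+\sum_{i\le m<j}\frac{g'(\sigma_i)}{\sigma_i}H_{ij}^2, \tag{4}$$

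*where the first quotient means $g''(\sigma_i)$ if $\sigma_i=\sigma_j$.*

Suppose that $\sigma g'(\sigma)$ is nondecreasing. Then $g''\ge-g'/\sigma$, and the first two quotients in (4) add up to $2(\sigma_ig'(\sigma_i)-\sigma_jg'(\sigma_j))/(\sigma_i^2-\sigma_j^2)\ge0$. Taking the trace of (4) therefore bounds the Laplacian:

$$\Delta\Psi(X)\ge(n-m-1)\sum_i g'(\sigma_i)/\sigma_i. \tag{5}$$

The following lemma is proved in [11, Corollary 2.2 and Theorem 2.4]. It applies in particular to Zariski locally closed subsets of a real vector space.

**Lemma 3.** *Each real algebraic variety $Y$ has a polynomial $\beta(Y)\in\mathbb Z[t]$, invariant under isomorphism, with these properties:*

1. *$\beta(Y)=\beta(Y')+\beta(Y\setminus Y')$ for every closed subvariety $Y'$, and $\beta(Y_1\times Y_2)=\beta(Y_1)\beta(Y_2)$.*
2. *If $Y$ is compact and nonsingular, $\beta(Y)$ is its mod 2 Poincaré polynomial.*
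3. *If $Y\ne\emptyset$, the leading coefficient of $\beta(Y)$ is positive.*

Removing a point from the projective line gives $\beta(\mathbb R)=t$. Hence $\beta(\mathbb R^j\setminus\{0\})=t^j-1$.

## 3. An exact bound for normed and smooth subspaces

We first prove an algebraic statement.

**Lemma 4.** *Let $V\subset\mathbb R^{m\times n}$ be a subspace such that*

$$H(\ker X)\subset\operatorname{im}X\qquad\text{for all }H\in V\text{ and all }X\in V\setminus\{0\}. \tag{6}$$

*Then $\dim V\le n$.*

**Proof.** Suppose that $q=\dim V>n$. Write $Vv=\{Hv:H\in V\}$. For $1\le k\le m$ and $0\le a\le m$, define the Zariski locally closed sets

$$D_k=\{X\in V:\operatorname{rank}X=k\},\qquad E_a=\{v\in\mathbb R^n\setminus\{0\}:\dim Vv=a\},$$

$$I_{k,a}=\{(X,v)\in D_k\times E_a:Xv=0\}.$$

By additivity, $\sum_k\beta(D_k)=t^q-1$ and $\sum_a\beta(E_a)=t^n-1$. By (6), $I_{k,a}$ is empty unless $a\le k$.

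Partition $D_k$ according to the first nonzero $k\times k$ minor. Over each piece, Cramer's rule identifies the set of pairs $(X,v)$ with $Xv=0$ and $v\ne0$ with the product of that piece and $\mathbb R^{n-k}\setminus\{0\}$. The same argument applies over $E_a$ to the linear map $X\mapsto Xv$ on $V$, which has rank $a$. Hence

$$\sum_a\beta(I_{k,a})=(t^{n-k}-1)\beta(D_k),\qquad \sum_k\beta(I_{k,a})=(t^{q-a}-1)\beta(E_a).$$

By Lemma 3 we can fix a real number $t>1$ at which all these finitely many polynomials are nonnegative. Since $a\le k\le m<q$ in every nonzero term,

$$t^n-1=\sum_{k,a}\frac{\beta(I_{k,a})}{t^{q-a}-1}\le\sum_{k,a}\frac{\beta(I_{k,a})}{t^{q-k}-1}=\sum_k\frac{t^{n-k}-1}{t^{q-k}-1}\,\beta(D_k). \tag{7}$$

For $k\ge1$ we have

$$(t^n-1)(t^{q-k}-1)-(t^{n-k}-1)(t^q-1)=(t^q-t^n)(1-t^{-k})>0.$$

So each fraction in the last sum of (7) is strictly less than $(t^n-1)/(t^q-1)$. The nonnegative weights $\beta(D_k)$ add up to $t^q-1>0$. That sum is therefore strictly less than $t^n-1$, a contradiction. ∎

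**Theorem 1.** *Let $V\subset\mathbb R^{m\times n}$ be a subspace satisfying one of the following conditions:*

1. *$\|\cdot\|_p$ is a norm on $V$.*
2. *For some $\varepsilon\ge0$, the restriction of $F_\varepsilon$ to $V$ is differentiable on $V\setminus\{0\}$.*
3. *The restriction of the nuclear norm to $V$ is differentiable on $V\setminus\{0\}$.*

*Then $\dim V\le n$. In each case dimension $n$ is attained.*

**Proof.** Let $X,H\in V$ with $X\ne0$. In the first case $F_0$ is Lipschitz on $V$ near $X$, so (3) forces $PHQ=0$. In the other cases the same conclusion follows from (2) or (3). Since $PHQ=0$ means $H(\ker X)\subset\operatorname{im}X$, Lemma 4 applies.

The matrices supported on the first row form an $n$-dimensional space. Their only nonzero singular value is the Euclidean length of that row, so all three conditions hold. ∎

**Example.** The rank need not be constant, even on a subspace of maximal dimension. For $m=n\ge2$, consider

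$$X=\begin{pmatrix}a&x^T\\x&0\end{pmatrix},\qquad a\in\mathbb R,\quad x\in\mathbb R^{n-1}.$$

Here $\sigma_1+\sigma_2=(a^2+4\|x\|^2)^{1/2}$ and $\sigma_1\sigma_2=\|x\|^2$. Thus $\|X\|_{1/2}=(a^2+4\|x\|^2)^{1/2}+2\|x\|$ is a norm, although the space contains matrices of ranks one and two.

**Corollary 1.** *If all sublevel sets of (1) are convex for some $\varepsilon\ge0$, then $s\ge mn-n$. If $b\ne0$ and $\|\cdot\|_p$ is a convex function on the feasible set, then $s\ge mn-n+1$. Both bounds are attained, the first with $b=0$.*

**Proof.** In the first case, the functions $H\mapsto t^{-p}F_\varepsilon(X_0+tH)$ are quasiconvex on $N$. So is their pointwise limit $\|H\|_p^p$ as $t\to\infty$. Hence $\|\cdot\|_p$ is a norm on $N$, and $d\le n$.

In the second case, let $V=\mathbb RX_0+N$, which has dimension $d+1$. By homogeneity and continuity, $\|\cdot\|_p$ is subadditive on the half-space $\{aX_0+H:a\ge0,\ H\in N\}$. Given $X\in V\setminus\{0\}$ and $H\in V$, change their signs so that both lie in this half-space. Then $\|X+tH\|_p\le\|X\|_p+t\|H\|_p$ for $t>0$, and (3) gives $PHQ=0$. Lemma 4 yields $d+1\le n$.

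For equality in the first bound, constrain every entry outside the first row to be zero. For the second, also require $X_{11}=1$. ∎

## 4. Smoothing under arbitrary measurements

Corollary 1 does not depend on $\varepsilon$, because it concerns arbitrarily high levels. At a finite scale we have the following bound.

**Proposition 1.** *Let $\varepsilon>0$ and let $\mathcal A$ be arbitrary. If (1) is convex up to scale $\tau$, then*

$$d\le(m+n)\Big(r+1+\frac mp\Big(\frac\varepsilon\tau\Big)^{1-p}\Big).$$

**Proof.** By scaling, take $\tau=1$. Let $V=\{Z\in N:X_0^TZ=0,\ ZX_0^T=0\}$, so that $\dim V\ge d-r(m+n)$. For $Z\in V$ we have $F_\varepsilon(X_0+Z)=F_\varepsilon(X_0)+F_\varepsilon(Z)$. Hence $\{Z\in V:F_\varepsilon(Z)\le m\}$ is convex.

We may assume $\dim V>m+n$. Let $j$ be the largest integer with $j(m+n)<\dim V$, so that $1\le j<m$. Choose $H\in V$ with $F_\varepsilon(H)=m$. Since $f(\sigma)\le\sigma^p$, the mean singular value of $H$ is at least 1.

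Requiring a matrix to annihilate the first $j$ left and right singular vectors of $H$ imposes at most $j(m+n)$ linear conditions. Some nonzero $X\in V$ satisfies them, and we scale it so that $F_\varepsilon(X)=m$. For this $X$,

$$\|PHQ\|_*\ge\sum_{i\le j}\sigma_i(H)\ge j.$$

By convexity, $F_\varepsilon((1-t)X\pm tH)\le m$ for $0\le t\le1$. Averaging (2) over the two signs gives

$$p\varepsilon^{p-1}j\le\sum_i\sigma_i(X)f'(\sigma_i(X))\le F_\varepsilon(X)=m.$$

Since $\dim V\le(j+1)(m+n)$, the result follows. ∎

## 5. The threshold for Gaussian measurements

**Theorem 2.** *For $0<p<1$ and $\gamma>1$ there are $c_0,C_0>0$, depending only on $p$ and $\gamma$, with the following property. Let $n\ge\gamma m$, let $X_0$ be fixed with rank $r\le c_0m$, and let $\mathcal A$ consist of $s=mn-d$ independent standard Gaussian measurements. With probability at least $1-C_0e^{-c_0n}$, both statements below hold for all $0<\varepsilon\le\tau$.*

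*(i) If $d\le c_0\big(n+mn(\varepsilon/\tau)^{2-p}\big)$, then (1) is convex up to scale $\tau$, and $X_0$ is its unique minimizer.*

*(ii) If $d\ge C_0\big(n+mn(\varepsilon/\tau)^{2-p}\big)$, then (1) is not convex up to scale $\tau$.*

In particular, for $2C_0n\le d\le c_0mn$, the least smoothing that makes the problem convex up to scale $\tau$ is

$$\varepsilon\asymp\tau\,(d/mn)^{1/(2-p)}.$$

We now prepare the proof. The letter $C$ denotes constants depending only on $p$ and $\gamma$. We may assume that $n$ is large, since otherwise the probability bound is vacuous after increasing $C_0$.

Call a matrix with $n$ columns *standard* if its entries are independent $\mathcal N(0,1/n)$ variables. By rotation invariance, $N$ has the same law as the range of

$$G:\mathbb R^d\to\mathbb R^{m\times n},\qquad G(x)=\sum_{l=1}^dx_lG_l,$$

where the $G_l$ are independent standard matrices.

Let $Q_0$ be the orthogonal projection onto $\ker X_0$. Take $c_0\le(\gamma-1)/2$, and define $\kappa\in(0,1/4)$ by

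$$4\kappa=\sqrt{(\gamma+1)/(2\gamma)}-\sqrt{1/\gamma}.$$

Then $\sqrt{n-r}-\sqrt m\ge4\kappa\sqrt n$. Recall from [14] that an $a\times a'$ matrix of independent $\mathcal N(0,1)$ entries, $a\le a'$, has all its singular values within $\sqrt a+u$ of $\sqrt{a'}$, except with probability $2e^{-u^2/2}$. So a standard $m\times n$ matrix $Z$ satisfies

$$\|Z\|\le3,\qquad \sigma_m(ZQ_0)\ge3\kappa, \tag{8}$$

except with probability $4e^{-\kappa^2n/2}$. The same holds with $m-1$ rows.

Write $\|Z\|_{(k)}=(\sum_{i\le k}\sigma_i(Z)^2)^{1/2}$ and $C_1=4\kappa^{-2}\log(9/\kappa)$.

**Lemma 5.** *Suppose $1\le k=\lceil C_1d/n\rceil\le m$. Except with probability $3e^{-\kappa^2n/4}$, every unit vector $x$ satisfies*

$$\|G(x)\|_F\le4\sqrt m,\qquad\|G(x)\|_{(k)}\le4\sqrt k,\qquad\sigma_{m-k+1}(G(x)Q_0)\ge\kappa. \tag{9}$$

**Proof.** The norm $\|Z\|_{(j)}$ is the supremum of $\langle Z,B\rangle$ over matrices $B$ with rank at most $j$ and $\|B\|_F\le1$. For $d/n\le j\le m$ and a standard $Z$, the Chevet–Gordon inequality [15] gives

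$$\mathbb E\sup_{\|x\|=1}\|G(x)\|_{(j)}\le\sqrt{d/n}+\mathbb E\|Z\|_{(j)}\le3\sqrt j.$$

By Gaussian concentration [16], the supremum exceeds $4\sqrt j$ with probability at most $e^{-jn/2}$. Taking $j=m$ and $j=k$ proves the first two bounds.

Let $\psi(Z)=\min\|U^TZQ_0\|_F$, the minimum being over $m\times k$ matrices $U$ with orthonormal columns. Then

$$|\psi(Z)-\psi(Z')|\le\|Z-Z'\|_{(k)},\qquad\psi(Z)\le\sqrt k\,\sigma_{m-k+1}(ZQ_0).$$

By (8), the median of $\psi$ at a standard matrix is at least $3\kappa\sqrt k$. For fixed $x$, therefore, $\psi(G(x))\ge2\kappa\sqrt k$ except with probability $e^{-\kappa^2kn/2}$.

Take a union bound over a $\kappa/4$-net of the sphere, of size at most $(9/\kappa)^d\le e^{\kappa^2kn/4}$. The second bound in (9) then gives $\psi(G(x))\ge\kappa\sqrt k$ on the whole sphere. ∎

## 6. Convexity analysis

This section proves Theorem 2(i). We show that large negative curvature comes only from $O(d/n)$ small singular values, while the rest of the spectrum gives positive curvature of order $m$ along level sets.

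We choose small constants $\delta$, then $\eta$, then $c_0\le\eta^2$, and finally take $n$ large. Constants written $C_\delta$ may also depend on $\delta$.

### 6.1. Typical pairs

For $\xi>0$, let

$$L_\xi(X)=\sum_i\log(1+\sigma_i(X)^2/\xi^2),\qquad R_\xi(X)=(\widehat X-\mathrm i\xi I)^{-1}.$$

Up to an additive constant, $L_\xi(X)=\log|\det(\widehat X-\mathrm i\xi I)|$. Hence

$$L_\xi'(X)[H]=\operatorname{Re}\operatorname{tr}(R_\xi\widehat H),\qquad L_\xi''(X)[H,H]=-\operatorname{Re}\operatorname{tr}(R_\xi\widehat HR_\xi\widehat H). \tag{10}$$

Since $2\sigma/(\sigma^2+\xi^2)\le1/\xi$ and $\|R_\xi\|\le1/\xi$,

$$\|\nabla L_\xi\|_F\le\sqrt m/\xi,\qquad|L_\xi''(X)[H,H]|\le2\|H\|_F^2/\xi^2. \tag{11}$$

Call a pair $(Z^\circ,W^\circ)$ *typical* if $\|Z^\circ\|,\|W^\circ\|\le3$, $\sigma_m(Z^\circ)\ge\kappa$, and

$$\int_\delta^{1/\delta}\Big(\big|L_\xi'(Z^\circ)[W^\circ]\big|+\big|L_\xi''(Z^\circ)[W^\circ,W^\circ]-\tfrac1n\Delta L_\xi(Z^\circ)\big|\Big)\,d\xi\le\eta m. \tag{12}$$

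**Lemma 6.** *Let $n$ be large and $2\le d\le\eta^2mn/(8\log(4/\eta))$. Outside an event of probability $e^{-\eta^2mn/4}$, the following holds whenever (9) does. For all orthonormal $x,y$, the pair $(G(x),G(y))$ is within Frobenius distance $5\eta\sqrt m$ of a typical pair.*

**Proof.** Let $Z^\circ,W^\circ$ be independent standard matrices, and condition on $Z^\circ$. The two expressions inside the absolute values in (12) have mean zero. By (11), their variances are at most $m/(\xi^2n)$ and $8m/(\xi^4n)$. The integral thus has expectation at most $C_\delta\sqrt{m/n}$. By Markov's inequality and (8), the pair is typical with probability at least $1/2$ for large $n$.

For fixed orthonormal $x,y$, the matrices $G(x)$ and $G(y)$ are independent and standard. By Gaussian isoperimetry [16], their distance from the typical pairs exceeds $\eta\sqrt m$ with probability at most $e^{-\eta^2mn/2}$. Take a union bound over an $\eta$-net of the orthonormal pairs, of size at most $(4/\eta)^{2d}$. The first bound in (9) extends the conclusion to all orthonormal pairs. ∎

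### 6.2. Proof of Theorem 2(i)

Both conclusions pass to subspaces of $N$, and $c_0n\ge2$ for large $n$. So we may assume $d\ge2$.

Put $\theta=\varepsilon/\tau\le1$ and $J=\lceil C_1d/n\rceil-1$. If $m\theta^{2-p}\le1$, then $d\le2c_0n$ and $J=0$ for small $c_0$. Otherwise $d\le2c_0mn\theta^{2-p}$. In both cases,

$$J\le2c_0C_1m\theta^{2-p}. \tag{13}$$

Since $d\le2c_0mn$, Lemmas 5 and 6 apply. We work on their events, which do not depend on $\varepsilon$ or $\tau$.

**Step 1: localization.** Let $X=X_0+G(x)$ with $\|x\|=\rho>0$. Since $XQ_0=G(x)Q_0$, (9) gives

$$\sigma_i(X)\ge\kappa\rho\qquad(i\le m-J). \tag{14}$$

Mirsky's inequality gives $\sum_{i\le r}|\sigma_i(X)-\sigma_i(X_0)|\le4\rho\sqrt{rm}$. If $r>0$, concavity then shows that the sum of the first $r$ terms of $F_\varepsilon$ decreases by at most

$$rf\big(4\rho\sqrt{m/r}\big)\le(4/\kappa)\sqrt{rm}\,f(\kappa\rho).$$

At least $m-r-J\ge m/2$ of the other terms increase from zero to at least $f(\kappa\rho)$. For small $c_0$ we get

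$$F_\varepsilon(X)-F_\varepsilon(X_0)\ge\tfrac m4f(\kappa\rho).$$

So $X_0$ is the unique minimizer. Moreover, every point of the sublevel sets in Definition 1 has $\rho<5^{1/p}\tau/\kappa$.

**Step 2: reduction to a second derivative.** Suppose that one of these sublevel sets is not convex. Then there is a segment in the open ball $\|x\|<5^{1/p}\tau/\kappa$ on which $F_\varepsilon(X_0+G(x))$ somewhere exceeds its values at both endpoints. This property survives small changes of the endpoints.

The rank-deficient matrices have codimension $n-m+1\ge2$. For fixed linearly independent endpoints, the corresponding line of matrices therefore avoids them almost surely. By Fubini's theorem, almost surely this holds for almost every pair of endpoints. We may thus assume that the segment avoids both $x=0$ and all rank-deficient matrices.

At an interior maximum on the segment, the first derivative vanishes and the second is nonpositive. Let $\rho$ be the norm of the parameter at this point, and divide all matrices by $\rho$. We obtain a unit vector $x$, a matrix $X=X_0/\rho+G(x)$ of rank $m$, and $H=G(h)$ with $\|h\|=1$, such that

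$$\Phi'(X)[H]=0,\qquad\Phi''(X)[H,H]\le0. \tag{15}$$

Here $\Phi=\sum_i\phi(\sigma_i)$ is the positive multiple of $F_\mu$, $\mu=\varepsilon/\rho$, for which

$$\phi'(\sigma)=\Big(\frac{\sigma+\mu}{1+\mu}\Big)^{p-1}.$$

Both $\phi'$ and $|\phi''|$ are bounded by $M:=(1+1/\mu)^{2-p}\le C\theta^{p-2}$. By (13),

$$MJ\le Cc_0m. \tag{16}$$

We show that (15) is impossible.

**Step 3: splitting the penalty.** The function $\phi'$ is bounded and analytic on the closed right half-plane. Poisson's formula gives

$$\phi'(\sigma)=\int_0^\infty\frac{2\sigma}{\sigma^2+\xi^2}\,\nu(\xi)\,d\xi,\qquad\nu(\xi)=\tfrac1\pi\operatorname{Re}\phi'(\mathrm i\xi).$$

We have $|\arg\phi'(\mathrm i\xi)|<\pi/2$ and $|\mu+\mathrm i\xi|\ge(1+\mu)\min(1,\xi)/\sqrt2$. Hence $0<\nu(\xi)\le\min(1,\xi)^{p-1}$, uniformly in $\mu$.

Write $\phi=\phi_1+\phi_2$, and correspondingly $\Phi=\Phi_1+\Phi_2$, where

$$\phi_2(\sigma)=\int_\delta^{1/\delta}\log(1+\sigma^2/\xi^2)\,\nu(\xi)\,d\xi,\qquad\Phi_2=\int_\delta^{1/\delta}L_\xi\,\nu(\xi)\,d\xi.$$

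The integral representations show that $0\le\phi_j'\le\phi'$ and $|\phi_j''|\le\phi_j'/\sigma$ for $j=1,2$. They also show that $\sigma\phi_2'$ is increasing and $|\phi_2''|\le C_\delta$. For $\sigma\ge\kappa$ we have $\phi'(\sigma)\le C$ and

$$|\phi_1''(\sigma)|\le\frac{\phi_1'(\sigma)}\sigma\le\frac2{\kappa^2}\int_0^\delta\xi^{p-1}d\xi+2\int_{1/\delta}^\infty\xi^{-2}d\xi\le C\delta^p. \tag{17}$$

For all $\sigma>0$ we have $\phi_1'\le M$ and $|\phi_1''|\le C_\delta M$.

**Step 4: the remainder $\Phi_1$.** Call an index $i$ *small* if $\sigma_i(X)<\kappa$. By (14), there are at most $J$ small indices. Write $H$ in singular bases of $X$. By (9), its entries in rows or columns with a small index have total squared size at most $CJ$.

Drop the last two sums in (4), which are nonnegative for $g=\phi_1$, and use (17) for pairs of indices that are not small. This gives

$$\Phi_1''(X)[H,H]\ge-C\delta^pm-C_\delta MJ. \tag{18}$$

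Next, $\sum_{i>r}\sigma_i(X)^2\le\|G(x)\|_F^2\le16m$. By (17) and the bound $\phi_1'\le C$ on $[\kappa,\infty)$, the sum of $\phi_1'(\sigma_i)^2$ over indices that are not small is at most $C(r+\delta^{2p}m)$. Applying the Cauchy–Schwarz inequality separately to the two kinds of indices yields

$$|\Phi_1'(X)[H]|\le C\big(\sqrt{rm}+\delta^pm+MJ\big). \tag{19}$$

**Step 5: comparison with a typical pair.** Write $h=\alpha x+\sqrt{1-\alpha^2}\,y$ with $y$ a unit vector orthogonal to $x$. Take the typical pair given by Lemma 6, and set $H^\circ=\alpha Z^\circ+\sqrt{1-\alpha^2}\,W^\circ$. Then $\|H^\circ\|\le6$ and $\|H-H^\circ\|_F\le5\eta\sqrt m$.

Let $\xi\in[\delta,1/\delta]$, $R=R_\xi(X)$ and $R^\circ=R_\xi(Z^\circ)$. By the resolvent identity, $R-R_\xi(G(x))$ has rank at most $2r$, and its spectral norm is at most $2/\xi$. The same identity gives $\|R_\xi(G(x))-R^\circ\|_F\le C_\delta\eta\sqrt m$. Since $r\le\eta^2m$,

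$$\|R-R^\circ\|_F\le C_\delta\eta\sqrt m.$$

Now use (11) to replace $H$ by $H^\circ$ in (10), and then replace $R$ by $R^\circ$. In the second derivative, the cost of the last replacement is at most

$$\big|\operatorname{tr}\big((R-R^\circ)\widehat{H^\circ}(R+R^\circ)\widehat{H^\circ}\big)\big|\le\tfrac2\xi\|R-R^\circ\|_F\,\|H^\circ\|\,\|\widehat{H^\circ}\|_F\le C_\delta\eta m.$$

In the first derivative it is at most $\|R-R^\circ\|_F\|\widehat{H^\circ}\|_F\le C_\delta\eta m$. Integrating over $\xi$ gives

$$\big|\Phi_2'(X)[H]-\Phi_2'(Z^\circ)[H^\circ]\big|+\big|\Phi_2''(X)[H,H]-\Phi_2''(Z^\circ)[H^\circ,H^\circ]\big|\le C_\delta\eta m. \tag{20}$$

**Step 6: positive curvature.** The singular values of $Z^\circ$ lie in $[\kappa,3]$. On this interval $\phi'\ge1/3$, so (17) gives $\phi_2'\ge1/4$ for small $\delta$. Put $a_0=(1-1/\gamma)/24$. By Lemma 2, (5) and (12), for large $n$,

$$\Phi_2'(Z^\circ)[Z^\circ]\ge\frac{\kappa m}4,\qquad|\Phi_2'(Z^\circ)[W^\circ]|\le C_\delta\eta m,\qquad\Phi_2''(Z^\circ)[W^\circ,W^\circ]\ge(a_0-C_\delta\eta)m. \tag{21}$$

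On $[\kappa,3]$ we also have $|\phi_2''|\le\phi_2'/\sigma\le C$. By (4), the bilinear form $\Phi_2''(Z^\circ)$ thus has norm at most $C$, independently of $\delta$.

Let $\omega=\delta^p+C_\delta(\eta+c_0)$, with $C_\delta$ large enough. The equation in (15), together with (16) and (19)–(21), gives $|\alpha|\le C\omega$. Then (16), (18), (20) and (21) give

$$\frac1m\Phi''(X)[H,H]\ge(1-\alpha^2)a_0-C|\alpha|-C\omega\ge a_0-C\omega.$$

Choosing $\delta$, then $\eta$, then $c_0$ small makes the right side positive. This contradicts (15). ∎

## 7. Nonconvexity analysis

This section proves Theorem 2(ii). We construct a feasible matrix with a zero singular value that can be raised at speed of order $\sqrt{d/n}$.

By scaling, take $\tau=1$, so that $\varepsilon\le1$. Since $C_0n\le d\le mn$, we have $m\ge C_0$, and we may assume $d\ge16n$. By rotation invariance, assume that the last row of $X_0$ is zero, and let $Y$ consist of its other rows. Write

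$$G(x)=\begin{pmatrix}\widetilde G(x)\\(\Gamma x)^T\end{pmatrix},$$

where $\Gamma\in\mathbb R^{n\times d}$ is independent of $\widetilde G$. Except with probability $2e^{-n/2}$, we have $\sigma_n(\Gamma)\ge\frac12\sqrt{d/n}$.

Choose a unit vector $x\in\ker\Gamma$ depending only on $\Gamma$, and put $Z=\widetilde G(x)$. Since $n-r>m$, there is a unit vector $v\in\ker Y\cap\ker Z$. Choose the unit vector $h\perp\ker\Gamma$ with $\Gamma h=\lambda v$ and $\lambda>0$. Then

$$\lambda^2\ge d/(4n).$$

The matrix $Z$ is standard. So is $E=\widetilde G(h)$, because $h\perp x$ and $h$ depends only on $\Gamma$ and $Z$. By (8), we may assume

$$\|Z\|,\|E\|\le3,\qquad\sigma_{m-1}(ZQ_0)\ge3\kappa.$$

These events do not depend on $\varepsilon$ or $\tau$. The matrix $B=Y+Z/3$ then has all its $m-1$ singular values at least $\kappa$.

For $\alpha\in\mathbb R$, put $D=\alpha Z+E$ and consider the feasible ray

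$$X(t)=X_0+G\big((\tfrac13+\alpha t)x+th\big)=\begin{pmatrix}B+tD\\ \lambda t\,v^T\end{pmatrix},\qquad t\ge0.$$

Since $\|X(0)-X_0\|\le1$, Weyl's inequality gives $F_\varepsilon(X(0))\le F_\varepsilon(X_0)+m$.

The off-diagonal block of $X(t)X(t)^T$ is $\lambda t^2Ev$. For small $t$, the spectra of the two diagonal blocks are separated, so this block changes the eigenvalues by $O(t^4)$. Let $\widetilde F$ denote the penalty on matrices with $m-1$ rows. As $t\downarrow0$, with all other quantities fixed,

$$F_\varepsilon(X(t))=\widetilde F(B+tD)+f(\lambda t)+O(t^3). \tag{22}$$

Let $(\sigma_i,u_i,v_i)$ be the singular triples of $B$. We have $Z=3BQ_0+Z(I-Q_0)$, and the last term has nuclear norm at most $3r$. Hence

$$\begin{aligned}\widetilde F'(B)[Z]&\ge3\sum_i\sigma_if'(\sigma_i)\|Q_0v_i\|^2-3rf'(\kappa)\\&\ge3f'(\kappa)\big(\kappa(m-1-r)-r\big)\ \ge\ \kappa f'(\kappa)m,\end{aligned} \tag{23}$$

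provided $c_0$ is small and $C_0$ is large. Also $|\widetilde F'(B)[E]|\le3mf'(\kappa)$. Since $\varepsilon\le1$, the number $f'(\kappa)$ is bounded above and below by positive constants.

We can therefore choose $\alpha$ so that the linear term in (22) vanishes, and this choice satisfies

$$|\alpha|\le C(1+\lambda\varepsilon^{p-1}/m).$$

By (4), $\widetilde F''(B)[D,D]\le C\|D\|_F^2\le Cm(1+\alpha^2)$. Twice the quadratic coefficient in (22) is thus at most

$$Cm+\frac{C\lambda^2\varepsilon^{2p-2}}m-p(1-p)\lambda^2\varepsilon^{p-2}.$$

Here $\varepsilon^{2p-2}\le\varepsilon^{p-2}$, $m\ge C_0$, and $\lambda^2\varepsilon^{p-2}\ge C_0m/4$. So the expression is negative for large $C_0$, and $F_\varepsilon(X(t_0))<F_\varepsilon(X(0))$ for some $t_0>0$.

Now increase $\alpha$ slightly. The last inequality persists, while (23) makes the right derivative at $t=0$ positive. The sublevel set at level $F_\varepsilon(X(0))$ then contains $X(0)$ and $X(t_0)$ but misses a point between them. Hence (1) is not convex up to scale $\tau$. ∎

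## 8. Conclusions

The Schatten $p$-norm can be a norm, and its smoothed version can be differentiable away from the origin, only on subspaces of dimension at most $n$. This bound is exact for every format and every $0<p<1$. The parameter $\varepsilon$ does not raise the dimension bound for smoothness, but it does raise the one for convexity at a finite scale. For Gaussian measurements of rectangular low rank matrices, that dimension has order $n+mn(\varepsilon/\tau)^{2-p}$.

The positive result concerns the equality-constrained problem, and it needs a null space whose dimension is a small fraction of $mn$. Two questions remain open. Theorem 2 does not cover square matrices. We also do not know whether specially designed measurements can improve the Gaussian exponent $2-p$ towards the exponent $1-p$ allowed by Proposition 1.
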